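# A Necessary and Sufficient Condition for the Duality Method in Multidimensional Nonlinear Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The duality method replaces a stochastic control problem by a second one whose terminal cost is the convex conjugate of the first. We determine when this can be done without a gap. The state equation is nonlinear, with random coefficients that are Lipschitz in the state and of linear growth. The costs are coercive, of quadratic growth, and need not be differentiable. We introduce a dual problem that always gives a lower bound. The bound is exact for all time intervals, initial states and convex terminal costs in this class if and only if the relaxed Lagrangian is convex up to rotations of the noise on which the data do not depend. If this condition fails, no dual problem with the conjugate terminal cost is always exact. For deterministic data the condition is that of Alvarez, Lasry and Lions. When the state is scalar, or the data may depend on all of the noise, it reduces the problem to a linear convex one. In every higher dimension we give a problem that has an exact dual but, on short horizons, is equivalent to no linear convex problem.

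**Keywords:** nonlinear stochastic control, random coefficients, dual control problem, duality gap, linear convex control, inverse convexity, primal-dual relation.

**AMS MSC2020:** 93E20, 49N15, 49L12

## 1 Introduction

A linear convex (LC) stochastic control problem has linear dynamics and jointly convex costs. Bismut [8] attached to such a problem a dual control problem, in which the state is the adjoint process and the costs are conjugate to the original ones. Every dual control gives a lower bound on the value, which can be evaluated by simulation, and the dual is sometimes easier to solve than the primal.

The method has since been developed in many directions. Constrained quadratic problems are treated in [17, 18] and discrete time problems in [3, 21]. Dela Vega and Zheng [11], our starting point, consider multidimensional LC problems with random coefficients, control constraints and nondifferentiable costs. All these works assume the LC structure from the outset. There are also dual representations that need no convexity [4, 5, 13], but they optimize over subsolutions or penalty functions and not over controlled processes in $\mathbb R^n$.

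We ask which stochastic control problems have an exact dual control problem. In deterministic control the Lagrangian is jointly convex exactly when the Hamiltonian is a saddle function, and this is the basis of the duality between value functions in [23]. With noise there is a new difficulty. A covariance matrix has many square roots, and a problem may be convex for one choice of root and not for another. It may even happen that the roots can be matched for any two trajectories, but not for all trajectories at once.

The closest results concern the convexity of solutions. Alvarez, Lasry and Lions [2] prove convexity of viscosity solutions when the Hamiltonian $H(x,p,N^{-1})$ is convex in $(x,N)$, and the same condition underlies the constant rank theorem of [6]. Lions and Musiela [19] study the preservation of convexity by parabolic equations. Jourdain and Pagès [15] use convexity of a volatility modulo orthogonal matrices as a sufficient condition for convex ordering. We know of no earlier characterization of the problems that admit a dual control problem.

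Under the growth and Lipschitz conditions of Section 2, we prove the following.

- Every nonlinear problem has a dual problem whose lower bound is at least as good as Bismut's (Theorem 1).
- This dual is exact, for all intervals, initial states and convex terminal costs of two-sided quadratic growth, if and only if the relaxed Lagrangian is convex up to rotation. Otherwise no dual problem with the conjugate terminal cost has this property (Theorem 2, the main result).
- In the setting of [11], where the data may depend on the whole Brownian motion, the condition forces the problem to be equivalent to an LC one. The same holds for a scalar state (Theorem 4). This is a converse to Bismut's theorem.
- In dimension two and higher, the duality method reaches strictly beyond LC control. There is a problem with constant coefficients and an exact dual that, on short horizons, cannot be written as a convex program on any probability space (Theorem 5).

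The proofs use no differentiability or nondegeneracy of the coefficients. They draw on optimal Gaussian couplings [20], the coupling of diffusions through their driving noise as in [7], Clarke's decoupling method [9], and Filippov's iteration [12].

Section 2 gives the model and the dual problem. Section 3 contains the characterization and the primal-dual relation. Section 4 discusses examples, and Section 5 concludes. The proof of Theorem 2 is in the Appendix.

## 2 Primal and Dual Problems

Let $W^0$ and $W$ be independent Brownian motions on $[0,\bar T]$, of dimensions $k\ge0$ and $d$, on the canonical space. Let $\mathbb F$ be their augmented filtration and $\mathbb F^0$ that of $W^0$. The data may depend on the *common noise* $W^0$ but not on the *private noise* $W$.

For matrices, write $A\cdot B=\operatorname{tr}(A^\top B)$, $|A|^2=A\cdot A$ and $|A|_N^2=A\cdot NA$. Let $\|A\|_*$ be the sum of the singular values of $A$. The letter $N$ always denotes a positive definite $n\times n$ matrix, and $O$ an orthogonal $d\times d$ matrix. For $[t_0,T]\subset[0,\bar T]$, let $\mathcal H$ be the space of progressive processes with $\|z\|^2=E\int|z|^2dt<\infty$. Time integrals without limits run over $[t_0,T]$, and we usually omit $(\omega,t)$.

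Progressive processes are regarded as nonanticipative Borel functionals of the path. Every selection below is made from nonempty compact sets with Borel graph, so it can be taken Borel [16, Theorem 18.18].

Let $U\subset\mathbb R^m$ be nonempty and closed. For a $U$-valued control $u\in\mathcal H$ and $x_0\in L^2(\mathcal F_{t_0};\mathbb R^n)$, the state satisfies

$$dX=b(X,u)\,dt+\gamma(X,u)\,dW^0+\sigma(X,u)\,dW,\qquad X(t_0)=x_0.\tag{1}$$

The primal problem is

$$V(x_0,g):=\inf_uJ(u),\qquad J(u):=E\Big[\int f(X,u)\,dt+g(X(T))\Big].\tag{2}$$

The following is assumed throughout.

**Assumption 1.** *The functions $b,\gamma,\sigma,f$ are $\mathbb F^0$-progressive for fixed $(x,u)$ and continuous in $(x,u)$. For some constant $L$, the functions $b,\gamma,\sigma$ are $L$-Lipschitz in $x$ and bounded by $L(1+|x|+|u|)$, and*

$$L^{-1}|u|^2-L\le f(x,u)\le L(1+|x|^2+|u|^2),$$

$$|f(x,u)-f(x',u)|\le L(1+|x|+|x'|+|u|)\,|x-x'|.$$

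No convexity of $U$ or $f$ is required. The terminal cost ranges over the class $\mathcal G$ of $\mathcal F^0_T$-measurable convex functions such that $c|x|^2-\chi\le g(x)\le c^{-1}|x|^2+\chi$ for some $c>0$ and $\chi\in L^1$. The conjugate

$$h(y):=\sup_x\{-x\cdot y-g(x)\}$$

also lies in $\mathcal G$. The functionals $Eg(\cdot)$ and $Eh(\cdot)$ are convex and bounded on bounded subsets of $L^2$, hence Lipschitz on such sets.

We record the standard fact that extra information does not lower the value.

**Lemma 1.** *Let $(W^0,\bar W)$ be a Brownian motion for some filtration on an extension of the space, with $\bar W=W$ on $[0,t_0]$. Replace $W$ by $\bar W$ in (1). Then every square integrable $U$-valued control that is progressive for this filtration has cost at least $V(x_0,g)$.*

*Proof.* The cost is continuous in $u$ in the $L^2$ norm, so we may take $u$ to be a step process, equal to $u_i$ on $(t_i,t_{i+1}]$. The Brownian increments after $t_i$ are independent of the past. The joint law of noise and control is therefore unchanged if $u_i$ is generated from the Brownian path up to $t_i$, the earlier controls, and a new independent uniform variable. Fixing the uniform variables gives an ordinary control, so the cost is an average of costs that are at least $V$. $\square$

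In particular, unused Brownian coordinates do not change $V$. We append zero columns to $\sigma$ and assume from now on that $d\ge2n$.

We now define the dual problem. A *dual process* is an Itô process

$$dY=\alpha\,dt+\eta\,dW^0+\beta\,dW,\qquad Y(t_0)\in L^2(\mathcal F_{t_0}),\quad\alpha,\eta,\beta\in\mathcal H.\tag{3}$$

Its running cost is

$$\phi(\alpha,y,\eta,\beta):=\sup_{x\in\mathbb R^n,\,u\in U}\big\{\alpha\cdot x+y\cdot b(x,u)+\eta\cdot\gamma(x,u)-\|\sigma(x,u)^\top\beta\|_*-f(x,u)\big\}.\tag{4}$$

The function $\phi$ is lower semicontinuous, invariant under $\beta\mapsto\beta O$, and bounded below by $-C(1+|y|+|\eta|+|\beta|)$. The dual problem is to maximize

$$D(Y):=-E\Big[x_0\cdot Y(t_0)+\int\phi(\alpha,Y,\eta,\beta)\,dt+h(Y(T))\Big].\tag{5}$$

**Remark 1.** *Bismut's construction has $\sigma\cdot\beta$ in place of $-\|\sigma^\top\beta\|_*$. Its running cost is therefore at least $\phi$, and its bound is at most $D(Y)$. When $\sigma=0$ and $b,\gamma$ are linear, (5) with $\beta=0$ is the dual problem (13) of [11], up to sign and a linear change of the dual controls.*

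We use two matrix identities:

$$\min_O\,\sigma O\cdot\beta=-\|\sigma^\top\beta\|_*,\qquad\inf_N\tfrac12\big(|\sigma|^2_{N^{-1}}+|\beta|_N^2\big)=\|\sigma^\top\beta\|_*.\tag{6}$$

The first follows from the singular value decomposition. The second is Alberti's formula [1], and we recall its proof. The inequality "$\ge$" follows from $\|A^\top B\|_*\le|A||B|$. For positive definite $\Sigma_1,\Sigma_2$ there is a positive definite $R$ with $R\Sigma_1R=\Sigma_2$. So if $\sigma$ and $\beta$ have rank $n$, we can choose $N$ with $N\beta\beta^\top N=\sigma\sigma^\top$. Then $\sigma=N\beta O$ for some $O$, which gives equality. In general, append $\epsilon I$ to both matrices and let $\epsilon\to0$.

The following construction will be used twice. Call a process $z$ *lagged* if there is a partition such that, on each $(t_i,t_{i+1}]$, $z(t)$ depends on $W$ only through its path up to $t_i$. Given a lagged $z$ and a progressive orthogonal-matrix-valued rule $\mathsf O(\omega,t,z')$, set $\bar W=W$ on $[0,t_0]$ and

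$$d\bar W=O\,dW,\qquad O(t)=\mathsf O(t,z'(t)),\qquad z'=z(W^0,\bar W).\tag{7}$$

These relations define $\bar W$ explicitly, one interval after another. By Lévy's theorem, $(W^0,\bar W)$ is an $\mathbb F$-Brownian motion.

**Theorem 1.** *For all $x_0$ and $g\in\mathcal G$, every dual process satisfies $D(Y)\le V(x_0,g)$.*

*Proof.* Fix a control $u$ and a dual process with $D(Y)>-\infty$. With the coefficients evaluated at $(X,u)$, put

$$\begin{aligned}\Delta_1(u,Y)&:=E\int\big(\phi+f-\alpha\cdot X-Y\cdot b-\eta\cdot\gamma+\|\sigma^\top\beta\|_*\big)dt\\&\qquad+E\big[g(X(T))+h(Y(T))+X(T)\cdot Y(T)\big],\\\Delta_2(u,Y)&:=E\int\big(\sigma\cdot\beta+\|\sigma^\top\beta\|_*\big)dt.\end{aligned}$$

Both are nonnegative, and Itô's formula for $X\cdot Y$ gives

$$J(u)-D(Y)=\Delta_1(u,Y)-\Delta_2(u,Y).\tag{8}$$

Choose a step process $z$ with $\|z-\beta\|\le\epsilon$. Apply (7) with a rule that minimizes $\sigma(X,u)\cdot z'O$ over $O$, and let $Y'=Y(W^0,\bar W)$. The coefficient of $dW$ in $Y'$ is $\beta'O$, where $\beta'=\beta(W^0,\bar W)$.

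The data depend only on $W^0$, and $\phi$ is rotation invariant, so $D(Y')=D(Y)$. Also $\|z'-\beta'\|\le\epsilon$, so (6) gives $\Delta_2(u,Y')\le2\epsilon\|\sigma(X,u)\|$. Apply (8) to $Y'$ and let $\epsilon\to0$. $\square$

## 3 Characterization of Duality and Primal-Dual Relation

The criterion can be stated with either a Hamiltonian or a Lagrangian. For $r\in\mathbb R^{n\times k}$, define

$$\Psi(x,r,N;y):=\min_{u\in U}\Big\{f(x,u)-y\cdot b(x,u)+\tfrac12|\gamma(x,u)-r|^2_{N^{-1}}+\tfrac12|\sigma(x,u)|^2_{N^{-1}}\Big\}.\tag{9}$$

By coercivity of $f$, the minimizers are locally uniformly bounded and $\Psi$ is continuous in $(x,r,N,y)$.

Let $\pi$ be a probability measure on $U$ with finite second moment. Write $b^\pi(x)$, $\gamma^\pi(x)$, $f^\pi(x)$ for the means under $\pi$, and

$$\Sigma^\pi(x):=\int\big[(\gamma-\gamma^\pi)(\gamma-\gamma^\pi)^\top+\sigma\sigma^\top\big]\,d\pi.$$

For $z=(x,v,q,s)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{n\times k}\times\mathbb R^{n\times d}$, put $zO=(x,v,q,sO)$. The *relaxed Lagrangian* is

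$$\ell(z):=\inf\big\{f^\pi(x):\ b^\pi(x)=v,\ \gamma^\pi(x)=q,\ \Sigma^\pi(x)\le ss^\top\big\}.\tag{10}$$

It allows controls to be mixed and private noise to be added at no cost.

A bound on $f^\pi$ bounds the second moment of $\pi$ and so gives weak compactness. Under such a bound, $b^\pi$ and $\gamma^\pi$ are continuous in $(x,\pi)$, while $f^\pi$ and the quadratic forms of $\Sigma^\pi$ are lower semicontinuous. Thus $\ell$ is lower semicontinuous, and (10) is attained when finite. The definitions give

$$\Psi(x,r,N;y)=\inf_{v,q,s}\Big\{\ell(x,v,q,s)-y\cdot v+\tfrac12|q-r|^2_{N^{-1}}+\tfrac12|s|^2_{N^{-1}}\Big\}.\tag{11}$$

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

*(i) For a.e. $(\omega,t)$ and every $y$, the function $\Psi(x,r,N;y)$ is convex in $(x,r,N)$.*

*(ii) For a.e. $(\omega,t)$, the function $\ell$ is convex up to rotation. That is, for all $z_1,z_2$ and all $\lambda_1,\lambda_2>0$ with sum one, there is $O$ such that*

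$$\ell(\lambda_1z_1+\lambda_2z_2O)\le\lambda_1\ell(z_1)+\lambda_2\ell(z_2).$$

*(iii) On every interval $[t_0,T]$, we have $V(x_0,g)=\sup_YD(Y)$ for all $x_0$ and $g\in\mathcal G$.*

*(iv) On every interval, some dual problem is exact. That is, there is a family of constants $c_i$ and square integrable random vectors $y_i,Y_i$, possibly on extensions of the space and not depending on $(x_0,g)$, such that*

$$V(x_0,g)=\sup_i\big\{-c_i-E[x_0\cdot y_i+h(Y_i)]\big\}\quad\text{for all }x_0\text{ and }g\in\mathcal G.$$

*(v) On every interval, $V(x_\lambda,g_\lambda)$ is convex in $\lambda\in[0,1]$ whenever $x_\lambda$ is affine in $\lambda$, $g_\lambda\in\mathcal G$, and $g_\lambda(x)$ is jointly convex in $(\lambda,x)$.*

*Proof.* See the Appendix. $\square$

**Remark 2.** *Condition (iv) places no restriction on the dynamics, running cost or constraints of the dual problem. Hence, if (5) is not always exact, no other choice of these can be.*

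**Remark 3.** *If $k=0$, then $\Psi=H(t,x,-y,N^{-1})$, where*

$$H(t,x,p,M)=\min_u\big\{f+p\cdot b+\tfrac12\operatorname{tr}(\sigma\sigma^\top M)\big\}.$$

*So (i) is the condition of Alvarez, Lasry and Lions [2]. By (v), their sufficient condition for convexity becomes necessary for Bellman equations once the terminal cost may depend convexly on one extra parameter.*

We next relate primal and dual solutions.

**Theorem 3.** *(a) Suppose $(X(t),u(t))$ attains the supremum defining $\phi(\alpha,Y,\eta,\beta)$ a.e., and $-Y(T)\in\partial g(X(T))$. Then $u$ and $Y$ are optimal, $J(u)=D(Y)$, and $\sigma^\top\beta$ is symmetric and negative semidefinite a.e. This does not require the conditions of Theorem 2.*

*(b) Under the conditions of Theorem 2, a control $u$ is optimal if and only if there are dual processes $Y_j$ with $\Delta_1(u,Y_j)\to0$.*

*Proof.* In (a) we have $\Delta_1=0$. Then (8) and Theorem 1 give $J(u)=D(Y)$ and $\Delta_2=0$. A square matrix satisfies $\operatorname{tr}A=-\|A\|_*$ only if it is symmetric and negative semidefinite.

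In (b), sufficiency follows from $0\le J(u)-V\le J(u)-D(Y)\le\Delta_1(u,Y)$. For necessity, take dual processes with $D(Y_j)\to J(u)$. Rotate them as in the proof of Theorem 1 so that $\Delta_2(u,Y_j)\to0$, and apply (8). $\square$

The rotation in (ii) depends on the pair $z_1,z_2$. In the following case one choice of square root serves for all pairs. Let $\mathcal D$ be the cone of $n\times d$ diagonal matrices with nonnegative entries.

**Theorem 4.** *Suppose $\sigma\sigma^\top$ is always diagonal, as it is when $n=1$ or $\sigma=0$. Then the conditions of Theorem 2 hold if and only if $\ell$ is convex on $\{s\in\mathcal D\}$ for a.e. $(\omega,t)$. In that case $V(x_0,g)$ is the value of the LC problem*

$$\text{minimize }E\Big[\int\ell(X,v,q,s)\,dt+g(X(T))\Big],\qquad dX=v\,dt+q\,dW^0+s\,dW,\tag{12}$$

*with $X(t_0)=x_0$, controls $v,q,s\in\mathcal H$, and $s\in\mathcal D$.*

*Proof.* The infimum in (11) may be restricted to $s\in\mathcal D$. Since $|A|^2_{N^{-1}}$ is jointly convex in $(A,N)$, convexity of $\ell$ on $\{s\in\mathcal D\}$ implies (i).

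Conversely, assume (ii). Take $z_1,z_2$ with finite $\ell$ and $s_1,s_2\in\mathcal D$, and let $O$ be as in (ii). By Lemma 2(a) of the Appendix, $\ell(\lambda_1z_1+\lambda_2z_2O)$ is attained by a measure $\pi$ with diagonal $\Sigma^\pi$. The triangle inequality for the $j$-th row of $\lambda_1s_1+\lambda_2s_2O$ gives

$$(\Sigma^\pi_{jj})^{1/2}\le\lambda_1(s_1)_{jj}+\lambda_2(s_2)_{jj}.$$

So $\pi$ is also feasible in (10) at $\lambda_1z_1+\lambda_2z_2$, and convexity follows.

The value of (12) is at least $V$ by estimate (18) of the Appendix. For the other inequality, take a control $u$, write $\sigma(X,u)=sO$ with $s\in\mathcal D$, and put $d\bar W=O\,dW$ after $t_0$. Then $X$ is a trajectory of (12) driven by $(W^0,\bar W)$, with cost at most $J(u)$. Project the state and the controls on the filtration of $(W^0,\bar W)$. This preserves the linear state equation and, by Jensen's inequality, does not increase the cost. $\square$

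## 4 Examples

### 4.1 Convex value functions without a dual

Take $n=1$, no control, $b=f=0$ and a deterministic Lipschitz volatility.

Suppose first that $k=0$ and $dX=\sigma(X)\,dW$. The value function is convex for every convex terminal cost, whatever $\sigma$ is [14]. However, $\Psi=\sigma(x)^2/(2N)$ is convex if and only if $|\sigma|$ is convex. One direction uses $|\sigma|=\inf_N(\Psi+N/2)$, and the other uses $\Psi=\sup_{p\ge0}(p|\sigma|-Np^2/2)$. So convexity of all value functions does not guarantee an exact dual.

Suppose next that $dX=\gamma(X)\,dW^0$, so the terminal cost may depend on the driving noise. Then $\Psi=(\gamma(x)-r)^2/(2N)$ vanishes exactly on the graph of $\gamma$. It is convex if and only if $\gamma$ is affine.

### 4.2 Nonlinear volatility

Let $U$ be convex, let $b$ and $\gamma$ be affine in $(x,u)$, and let $f$ be convex. Suppose $\sigma\sigma^\top=\sum_jw_jw_j^\top$, where $|p\cdot w_j(x,u)|$ is convex in $(x,u)$ for every $p\in\mathbb R^n$. The vectors $w_j$ need only be defined up to sign. Since

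$$\tfrac12|w|^2_{N^{-1}}=\sup_p\big\{|p\cdot w|-\tfrac12|p|_N^2\big\},$$

the expression minimized in (9) is jointly convex in $(x,r,N,u)$. Hence (i) holds. This class contains every LC problem that satisfies Assumption 1.

### 4.3 An exact dual without a convex formulation

Let $n=2$, $k=0$ and $f=0$. Let $e_1,e_2,e_3$ be unit vectors with sum zero, and let $U$ be their convex hull. Every $u\in U$ has the form $\lambda e_i+\mu e_j$ with $i\ne j$ and $\lambda,\mu\ge0$. Put

$$w(\lambda e_i+\mu e_j):=\pm(\lambda e_i-\mu e_j).$$

The matrix $ww^\top$ is well defined and Lipschitz on $U$. For $\epsilon\ge0$, consider

$$dX=u\,dt+\sigma(u)\,dW,\qquad\sigma\sigma^\top=ww^\top+\epsilon I,\tag{13}$$

with any continuous square root $\sigma$.

One may think of three activities, of which at most two run at a time. The two that run have perfectly anticorrelated noises. Three random variables cannot be pairwise perfectly anticorrelated, the obstruction familiar from Specker [25].

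**Theorem 5.** *Problem (13) satisfies the conditions of Theorem 2, so the dual problem (5) is exact. Nevertheless, there is $\delta>0$ with the following property. If $t_0=0$, $T\le\delta$ and $\epsilon\le\delta$, then on no probability space is there a convex functional $\Lambda:L^2\to(-\infty,\infty]$ such that*

$$V(0,g)=\inf_{\xi\in L^2}\{\Lambda(\xi)+Eg(\xi)\}\tag{14}$$

*for all strictly convex quadratic functions $g$.*

Every LC problem has the form (14), whatever its noise, coefficients or constraints: take $\Lambda(\xi)$ to be the least running cost of reaching $\xi$.

*Proof.* For the first assertion, by Section 4.2 it suffices to show that $\rho(u)=|p\cdot w(u)|$ is convex for each $p$. Extend $\rho$ to $\mathbb R^2$ by homogeneity and put $c_i=p\cdot e_i$. By symmetry and continuity we may assume $c_1,c_2>0$, so that $c_3=-c_1-c_2$.

Let $e_0=c_2e_1+c_1e_2$. The function $\rho$ is linear between consecutive rays through $e_1,e_0,e_2,e_3$, and its values at these four vectors are $(c_1,\,0,\,c_2,\,c_1+c_2)$. Its four linear pieces take the values

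$$\begin{gathered}(c_1,\ 0,\ -c_2,\ c_2-c_1),\qquad(-c_1,\ 0,\ c_2,\ c_1-c_2),\\(-c_1-2c_2,\ -2c_2^2,\ c_2,\ c_1+c_2),\qquad(c_1,\ -2c_1^2,\ -2c_1-c_2,\ c_1+c_2).\end{gathered}$$

Each piece lies below $\rho$ on the four rays, hence everywhere. So $\rho$ is their maximum and is convex.

Now suppose (14) holds with functionals $\Lambda_l$ along a sequence $(T_l,\epsilon_l)\to0$. Take $g(x)=-y\cdot x+\frac12|x|_M^2$ with $M$ positive definite. By expansion (16) of the Appendix,

$$V(0,g)/T_l\to H(y,M):=\min_{u\in U}\big\{-y\cdot u+\tfrac12|w(u)|_M^2\big\}.$$

By (14), the left side is the infimum over $\xi$ of the affine functions

$$A_{l,\xi}(y,M)=T_l^{-1}\big(\Lambda_l(\xi)-y\cdot E\xi+\tfrac12E|\xi|_M^2\big).$$

Fix a large number $\nu$. Since $e_i$ is a vertex of $U$ and $ww^\top$ is Lipschitz, we have $H(y,M)=-y\cdot e_i+\frac12|e_i|_M^2$ in a neighbourhood of $(\nu e_i,I)$. Choose $\xi_{l,i}$ within $1/l$ of the infimum at $(\nu e_i,I)$. The affine functions $A_{l,\xi_{l,i}}$ are asymptotically at least $H$ in this neighbourhood and converge to $H$ at its centre. Their coefficients must therefore converge:

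$$\Lambda_l(\xi_{l,i})/T_l\to0,\qquad E\xi_{l,i}/T_l\to e_i,\qquad E[\xi_{l,i}\xi_{l,i}^\top]/T_l\to e_ie_i^\top.$$

Thus $\xi_{l,i}/\sqrt{T_l}=Z_{l,i}e_i+o(1)$ in $L^2$, with scalar variables satisfying $EZ_{l,i}^2\to1$. Along a subsequence, $E[Z_{l,i}Z_{l,j}]\to\varrho_{ij}$.

For $i\ne j$, use $\xi=\frac12(\xi_{l,i}+\xi_{l,j})$ in (14) with $M=I$, and put $\bar u=\frac12(e_i+e_j)$. Convexity of $\Lambda_l$ and $e_i\cdot e_j=-\frac12$ give

$$H(y,I)+y\cdot\bar u\le\tfrac18(2-\varrho_{ij})\quad\text{for all }y.$$

Since $|w|^2$ is convex on $U$, the supremum of the left side over $y$ is $\frac12|w(\bar u)|^2=\frac38$. Hence $\varrho_{ij}\le-1$ for all three pairs, and

$$0\le\lim_lE(Z_{l,1}+Z_{l,2}+Z_{l,3})^2\le3-6,$$

which is a contradiction. $\square$

**Remark 4.** *The example is uniformly elliptic when $\epsilon>0$, and appending motionless coordinates gives an example in every dimension $n\ge2$. For small $T$ and $\epsilon$, Bismut's dual has a gap for some quadratic $g$, whichever square root is used. Indeed, his bound is at most the value of the convexified problem, which is at most $V$ and has the form (14).*

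## 5 Conclusions

Under Assumption 1, a stochastic control problem has an exact dual control problem, on all intervals and for all initial states and terminal costs in $\mathcal G$, precisely when its relaxed Lagrangian is convex up to rotation of the private noise. This reduces to linear convex control for a scalar state and in the absence of private noise. With private noise in higher dimensions, the class is strictly larger.

We have proved equality of values, not the existence of dual optimizers. Dual attainment, state constraints and jump noise remain to be studied, as does the description of those multidimensional problems in Theorem 2 that have a convex formulation.

## Appendix: Proof of Theorem 2

We prove (i) ⇔ (ii), then (iii) ⇒ (iv) ⇒ (v) ⇒ (i), and finally that (i) and (ii) imply (iii).

We will use the following consequence of $d\ge2n$. Any centred Gaussian pair with marginal covariances $s_1s_1^\top$ and $s_2s_2^\top$ has the law of $(s_1Z,s_2OZ)$ for some $O$, where $Z$ is standard normal in $\mathbb R^d$. To see this, factor the joint covariance through a $2n\times d$ matrix. Its two blocks have the forms $s_1O_1$ and $s_2O_2$, and we take $O=O_2O_1^\top$.

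### A.1 Equivalence of (i) and (ii)

Formula (11) and the joint convexity of $|A|^2_{N^{-1}}$ show that (ii) implies (i).

For the converse, fix $x$ and put $a=qq^\top+ss^\top$. Given $\gamma^\pi=q$, the last constraint in (10) reads $\int(\gamma\gamma^\top+\sigma\sigma^\top)\,d\pi\le a$. So $\ell$ is a closed proper convex function of $(v,q,a)$. Its conjugate at $(y,p,-M/2)$ is finite exactly when $M\ge0$. For $M=N^{-1}$ and $p=Mr$, the conjugate equals $\frac12|r|_M^2-\Psi(x,r,N;y)$. The biconjugate may be computed over the interior of this domain, so

$$\ell(z)=\sup_{y,r,N}\Big\{\Psi(x,r,N;y)+y\cdot v-\tfrac12|q-r|^2_{N^{-1}}-\tfrac12|s|^2_{N^{-1}}\Big\}.\tag{15}$$

This formula also shows that $\ell$ is jointly measurable.

Assume (i), and fix $z_1,z_2$ with finite $\ell$. Bars will denote averages with weights $\lambda_1,\lambda_2$. Consider centred Gaussian pairs $(G_1,G_2)$ with $\operatorname{Cov}G_i=s_is_i^\top$. Their joint covariances form a compact convex set. Put

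$$\Theta=\Psi(\bar x,r,N;y)+y\cdot\bar v-\tfrac12|\bar q-r|^2_{N^{-1}}-\tfrac12E|\bar G|^2_{N^{-1}}.$$

By (15), we need a pair for which $\sup_{y,r,N}\Theta\le\sum_i\lambda_i\ell(z_i)$. The function $\Theta$ is continuous, affine in the joint covariance, and concave in $(y,N^{-1}r,N^{-1})$. By the minimax theorem [24], it suffices to find such a pair for each fixed $(y,r,N)$.

Let $\Sigma_i=s_is_i^\top+\epsilon I$, and choose a positive definite $R$ with

$$RN^{-1/2}\Sigma_1N^{-1/2}R=N^{-1/2}\Sigma_2N^{-1/2}.$$

Take $G_1$ with covariance $\Sigma_1$ and set $G_2=N^{1/2}RN^{-1/2}G_1$, which has covariance $\Sigma_2$. With $P=(\lambda_1I+\lambda_2R)^{-1}$, define

$$N_1=N^{1/2}PN^{1/2},\qquad N_2=N^{1/2}RPN^{1/2},\qquad r_i=q_i-N_iN^{-1}(\bar q-r).$$

Then $\bar N=N$, $\bar r=r$ and $G_i=N_iN^{-1}\bar G$. For any matrix $A$ we have $\sum_i\lambda_i|N_iN^{-1}A|^2_{N_i^{-1}}=|A|^2_{N^{-1}}$. So (i) and (15) give

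$$\Theta\le\sum_i\lambda_i\Big[\Psi(x_i,r_i,N_i;y)+y\cdot v_i-\tfrac12|q_i-r_i|^2_{N_i^{-1}}-\tfrac12\operatorname{tr}(N_i^{-1}\Sigma_i)\Big]\le\sum_i\lambda_i\ell(z_i).$$

A limit point of the joint covariances as $\epsilon\to0$ gives the required pair.

### A.2 Necessity

Clearly (iii) implies (iv). If $g_\lambda(x)$ is jointly convex, then $h_\lambda(y)$ is concave in $\lambda$, so (iv) implies (v).

To deduce (i), fix $y$ and let $\theta=(x,r,N)$ be $\mathcal F^0_{t_0}$-measurable with values in a fixed finite set. Define

$$g_\theta(x')=-y\cdot\Xi+\tfrac12|\Xi|^2_{N^{-1}},\qquad\Xi=x'-x-r\big(W^0(T)-W^0(t_0)\big).$$

This function belongs to $\mathcal G$ and is jointly convex in $(\theta,x')$. With $\tau=T-t_0\le1$, we claim that

$$V(x,g_\theta)=E\int\Psi(\theta;y)\,dt+O(\tau^{3/2}),\tag{16}$$

uniformly in $t_0$.

Assumption 1 gives $J(u)\ge E\int(f-y\cdot b)\,dt\ge c\|u\|^2-C\tau$, while a constant control costs at most $C\tau$. So we may restrict to controls with $\|u\|^2\le C\tau$. Choose $C$ large enough to include a measurable minimizer in (9).

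For these controls, both $X(t)-x$ and $\Xi(t)=X(t)-x-r(W^0(t)-W^0(t_0))$ have second moments at most $C\tau$. By Itô's formula,

$$J(u)=E\int\Big[f-y\cdot b+\tfrac12|\gamma-r|^2_{N^{-1}}+\tfrac12|\sigma|^2_{N^{-1}}+\Xi\cdot N^{-1}b\Big]dt.$$

Dropping the last term and replacing $X$ by $x$ changes this by at most

$$C\big(\|\Xi\|+\|X-x\|\big)\,\big\|1+|X|+|u|\big\|\le C\tau^{3/2}.$$

This proves (16).

Now fix deterministic $\theta_1,\theta_2$ and put

$$\mathsf d=\Psi\big(\tfrac12(\theta_1+\theta_2);y\big)-\tfrac12\Psi(\theta_1;y)-\tfrac12\Psi(\theta_2;y).$$

For $A\in\mathcal F^0_{t_0}$, apply (v) to the parameter that moves from $\theta_1$ to $\theta_2$ on $A$ and stays at $\theta_1$ off $A$. By (16), $E[1_A\int\mathsf d\,dt]\le C\tau^{3/2}$. Applying this on each interval of a fine partition and summing gives $E[1_A\int\mathsf d\,dt]\le0$.

Thus $\int_0^\cdot\mathsf d\,dt$ is a continuous supermartingale of finite variation, and so $\mathsf d\le0$ a.e. Taking rational $\theta_1,\theta_2,y$ and using the continuity of $\Psi$ gives (i).

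### A.3 Sufficiency

Assume (i) and (ii). After adding a constant to $f$ and enlarging $L$, we have $f\ge L^{-1}(1+|u|^2)$.

When $\ell(z)<\infty$, call $\pi$ *minimal* if it has the least $\operatorname{tr}\Sigma^\pi(x)$ among the measures attaining (10). Such a measure exists by compactness. The amount of added noise is

$$\operatorname{ex}(z):=|s|^2-\operatorname{tr}\Sigma^\pi(x)\ge0.$$

**Lemma 2.** *Let $\pi$ be minimal for $z=(x,v,q,s)$.*

*(a) For $\pi$-a.e. $u$, we have $\gamma(x,u)=q$ and $\sigma\sigma^\top(x,u)=\Sigma^\pi(x)$.*

*(b) For every $z'=(x',v',q',s')$ with $\ell(z')<\infty$, there is $O$ such that*

$$\ell\big(\tfrac12(z+z'O)\big)\le\tfrac12\ell(z)+\tfrac12\ell(z'),\qquad|s-s'O|^2\ge\operatorname{ex}(z).$$

*Proof.* (a) Split $\pi=\lambda_1\pi_1+\lambda_2\pi_2$. Apply (ii) to $z_i=(x,b^{\pi_i},q_i,s_i)$, where $q_i=\gamma^{\pi_i}$ and $s_is_i^\top=\Sigma^{\pi_i}$. We obtain a measure $\pi'$ with means $v,q$, with $f^{\pi'}\le f^\pi$, and with

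$$\Sigma^{\pi'}\le\Sigma^\pi-\lambda_1\lambda_2\big[(q_1-q_2)(q_1-q_2)^\top+(s_1-s_2O)(s_1-s_2O)^\top\big].$$

Minimality forces $q_1=q_2$ and $\Sigma^{\pi_1}=\Sigma^{\pi_2}$. Take for $\pi_1,\pi_2$ the conditional measures on an arbitrary set and its complement. It follows first that $\gamma$, and then that $\sigma\sigma^\top$, is $\pi$-a.s. constant.

(b) Replacing $s$ by a square root of $\Sigma^\pi$ does not change $\ell(z)$. Apply (ii) to this modified point and $z'$, and let $(\tilde G,G')$ be the corresponding Gaussian pair. Add to $\tilde G$ an independent centred Gaussian vector with covariance $ss^\top-\Sigma^\pi$, and call the sum $G$. Then

$$\operatorname{Cov}(G+G')\ge\operatorname{Cov}(\tilde G+G'),\qquad E|G-G'|^2\ge\operatorname{ex}(z).$$

Realize $(G,G')$ as $(sZ,s'OZ)$. Since $\ell$ is nonincreasing in $ss^\top$, this $O$ has both properties. $\square$

**Step 1: a penalized problem.** For $z=(x,v,q,s)\in\mathcal H$, let

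$$dX^z=v\,dt+q\,dW^0+s\,dW,\qquad X^z(t_0)=x_0.$$

For $K\ge1$, put $g_K(\xi)=\min_p\{g(p)+K|p-\xi|^2\}$ and

$$F_K(z)=E\int\ell(z)\,dt+Q(z),\qquad Q(z)=K\|x-X^z\|^2+Eg_K(X^z(T)).$$

The functional $Q$ is convex with Lipschitz gradient. The functional $F_K$ is lower semicontinuous and bounded below, and $\inf F_K\le V$. Let $P^z$ be the minimizer defining $g_K(X^z(T))$. On the set $\{F_K\le V+1\}$ we have, with $C$ independent of $K$,

$$E\int\ell(z)\,dt+K\|x-X^z\|^2+KE|P^z-X^z(T)|^2+\|z\|^2\le C.\tag{17}$$

Indeed, $\ell\ge0$ and the lower bound on $g$ control the first three terms, and also $E|X^z(T)|^2$. Next, $|v|\le C(1+|x|+\ell^{1/2})$ and $X^z(t)=E[X^z(T)-\int_t^Tv\mid\mathcal F_t]$. Gronwall's lemma, applied backward in time, bounds $X^z$, $x$ and $v$. The Itô isometry then bounds $q$ and $s$.

**Step 2: the relaxation does not lower the value.** We prove that

$$V\le\inf F_K+CK^{-1/2}.\tag{18}$$

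Let $F(z)=F_K(z)+\epsilon\|s\|^2$. Its infimum may be taken over lagged processes. To see this, approximate $(z,\ell(z))$ in $L^2\times L^1$ by step processes $(z^j,c^j)$. Then replace $(z^j,c^j)$ by a minimizer of $|\tilde z-z^j|^2+|\tilde c-c^j|$ over the epigraph of $\ell$. The result is lagged, because $\ell$ depends only on $W^0$. It still converges to $(z,\ell(z))$, because that point lies in the epigraph.

Choose a lagged $z$ with $F(z)\le\inf F+\epsilon^2$. Apply (7) with the rotation from Lemma 2(b) for the pair $(z(t),z'(t))$. Since $X^{z'O}$ is $X^z$ evaluated at $(W^0,\bar W)$, we have $F(z'O)=F(z)$. Lemma 2(b), the convexity of $Q$ and the parallelogram identity give

$$\inf F\le F\big(\tfrac12(z+z'O)\big)\le F(z)-\frac\epsilon4E\int\operatorname{ex}(z)\,dt.$$

Therefore $E\int\operatorname{ex}(z)\,dt\le4\epsilon$. Also $F_K(z)\to\inf F_K$ as $\epsilon\to0$, so (17) applies for small $\epsilon$.

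We now turn $z$ into a control. Let $\pi_t$ be a progressive choice of minimal measures for $z(t)$. Write $\pi_t$ as the law of $\mathsf u(\omega,t,\vartheta)$, with $\vartheta$ uniform on $[0,1]$. Take a partition of mesh $\delta$ and independent uniform variables $\vartheta_i$, and set $u(t)=\mathsf u(t,\vartheta_i)$ on the $i$-th interval.

Then $E\int f(x,u)\,dt=E\int\ell(z)\,dt$, so $\|u\|\le C$. Given $\omega$, the integrals of $b(x,u)-v$ over different intervals are independent and centred. Hence

$$E\Big|\int_{t_0}^t\big(b(x,u)-v\big)\Big|^2\le C\delta\quad\text{for all }t.$$

By Lemma 2(a), $\gamma(x,u)=q$ and $\sigma\sigma^\top(x,u)=\Sigma^{\pi_t}\le ss^\top$. The second identity in (6) then gives $\|\sigma^\top s\|_*\ge|\sigma|^2$. So there is a progressive $O'$ with

$$|\sigma(x,u)O'-s|^2=|\sigma|^2+|s|^2-2\|\sigma^\top s\|_*\le\operatorname{ex}(z).$$

Let $X$ solve (1) with control $u$ and private noise $O'dW$. Gronwall's lemma gives

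$$\sup_tE|X(t)-X^z(t)|^2\le C(K^{-1}+\epsilon+\delta).$$

By (17) and the Lipschitz bounds for $f$ and $Eg$, the cost of $u$ is at most

$$E\Big[\int\ell(z)\,dt+g(P^z)\Big]+C(K^{-1}+\epsilon+\delta)^{1/2}\le F_K(z)+C(K^{-1}+\epsilon+\delta)^{1/2}.$$

By Lemma 1 this cost is at least $V$. Letting $\delta,\epsilon\to0$ proves (18).

**Step 3: an approximate dual process.** We use the Borwein–Preiss principle in Hilbert space [10, Theorem 1.4.2]. Since $F_K$ is proper, lower semicontinuous and bounded below, for each $\epsilon\in(0,1)$ there are $\hat z,z^*\in\mathcal H$ such that $F_K(\hat z)\le\inf F_K+\epsilon$, $\|\hat z-z^*\|\le1$, and $\hat z$ minimizes $F_K+\epsilon\|\cdot-z^*\|^2$.

Write $\hat X=X^{\hat z}$, and let $\hat x$ be the first component of $\hat z$. By martingale representation, there is a dual process $Y^\circ$ with

$$\alpha^\circ=-2K(\hat x-\hat X),\qquad Y^\circ(T)=-\nabla g_K(\hat X(T)).$$

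Itô's formula shows that $-\nabla Q(\hat z)=\zeta^\circ:=(\alpha^\circ,Y^\circ,\eta^\circ,\beta^\circ)$. Put

$$\zeta=(\alpha,y,\eta,\beta):=\zeta^\circ-2\epsilon(\hat z-z^*).$$

Since $\nabla Q$ is Lipschitz, $\hat z$ minimizes $E\int[\ell(z)-\zeta\cdot z+C_K|z-\hat z|^2]\,dt$ for some constant $C_K$. By measurable selection it minimizes the integrand. Thus, for a.e. $(\omega,t)$,

$$\ell(z)-\ell(\hat z)\ge\zeta\cdot(z-\hat z)-C_K|z-\hat z|^2\quad\text{for all }z.\tag{19}$$

Condition (ii) lets us remove the quadratic term. Given $(x,u)$, let $z=(x,b,\gamma,\sigma)$ with the coefficients evaluated at $(x,u)$, so that $\ell(z)\le f(x,u)$. For $\lambda\in(0,1)$, choose $O_\lambda$ from (ii) and apply (19) at $\hat z+\lambda(zO_\lambda-\hat z)$. After division by $\lambda$,

$$f(x,u)-\ell(\hat z)\ge\min_O\zeta\cdot zO-\zeta\cdot\hat z-C_K\lambda(|z|+|\hat z|)^2.$$

Let $\lambda\to0$ and take the supremum over $(x,u)$. By (4) and (6),

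$$\phi(\zeta)\le\zeta\cdot\hat z-\ell(\hat z).$$

Itô's formula and $g_K\le g$ give, respectively,

$$E\int\zeta^\circ\cdot\hat z\,dt=E\big[\hat X(T)\cdot Y^\circ(T)-x_0\cdot Y^\circ(t_0)\big]-2K\|\hat x-\hat X\|^2,$$

$$h(Y^\circ(T))\le-\hat X(T)\cdot Y^\circ(T)-g_K(\hat X(T)).$$

Combining the last three relations with $\|\zeta-\zeta^\circ\|\le2\epsilon$, (17) and (18), we obtain

$$-E\Big[x_0\cdot Y^\circ(t_0)+\int\phi(\zeta)\,dt+h(Y^\circ(T))\Big]\ge F_K(\hat z)-C\epsilon\ge V-CK^{-1/2}-C\epsilon.\tag{20}$$

By (17) we also have $E|Y^\circ(T)|^2\le CK$.

**Step 4: correction of the dual dynamics.** The component $y$ of $\zeta$ satisfies (3) only approximately. Since $\phi$ may be infinite at nearby points, we must adjust the drift along with $y$.

For $\kappa\in[0,\frac12]$, let $\Psi_\kappa$, $\phi_\kappa$ and $V_\kappa$ correspond to the running cost $(1-\kappa)f$. The function

$$\Psi_\kappa(x,r,N;y)=(1-\kappa)\,\Psi\big(x,r,(1-\kappa)N;\,y/(1-\kappa)\big)$$

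satisfies (i), so Steps 1–3 apply to it. Maximizing first in $r$ and then, by (6), in $N$, we find

$$\phi_\kappa(\alpha,y,\eta,\beta)=\sup_{x,r,N}\Big\{\alpha\cdot x+\eta\cdot r-\tfrac12|\eta|_N^2-\tfrac12|\beta|_N^2-\Psi_\kappa(x,r,N;y)\Big\}.$$

Thus $\phi_\kappa$ is the convex conjugate of $\Psi_\kappa(\cdot\,;y)$ at $(\alpha,\eta,-\frac12(\eta\eta^\top+\beta\beta^\top))$.

For $\kappa'<\kappa$, the bounds on $b$ and $f$ and Young's inequality give

$$\Psi_\kappa(x,r,N;y)\le\Psi_{\kappa'}(x,r,N;y')+L|y-y'||x|+\frac{C|y-y'|^2}{\kappa-\kappa'}.$$

The conjugate of the sum of a proper convex function and a finite convex function is the attained infimal convolution of their conjugates [22, Theorem 16.4]. So for every $(\alpha,y,\eta,\beta)$ and $y'$ there is $\alpha'$ such that

$$|\alpha'-\alpha|\le L|y-y'|,\qquad\phi_{\kappa'}(\alpha',y',\eta,\beta)\le\phi_\kappa(\alpha,y,\eta,\beta)+\frac{C|y-y'|^2}{\kappa-\kappa'}.\tag{21}$$

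Fix $\kappa>0$, and take $Y^\circ$ and $\zeta$ from Step 3 for the cost $(1-\kappa)f$. Set $\alpha_0=\alpha$, $y_0=y$ and $\kappa_j=2^{-j}\kappa$. Define recursively

$$dy_{j+1}=\alpha_j\,dt+\eta\,dW^0+\beta\,dW,\qquad y_{j+1}(t_0)=Y^\circ(t_0),$$

and select $\alpha_{j+1}$ by (21), passing from $(\kappa_j,\alpha_j,y_j)$ to $(\kappa_{j+1},y_{j+1})$.

Then $\|y_1-y_0\|\le C\epsilon$ and $|y_{j+2}-y_{j+1}|(t)\le L\int_{t_0}^t|y_{j+1}-y_j|$. It follows that

$$\|y_{j+1}-y_j\|\le C\epsilon\,(L\bar T)^j/j!.$$

So $(\alpha_j,y_j)$ converges in $\mathcal H$ to $(\alpha_\infty,Y)$. Here $Y$ is a dual process with coefficients $(\alpha_\infty,\eta,\beta)$, with $Y(t_0)=Y^\circ(t_0)$ and $E|Y(T)-Y^\circ(T)|^2\le C\epsilon^2$.

Since $f\ge0$, we have $\phi\le\phi_{\kappa_j}$. Summing the errors in (21) and using Fatou's lemma gives

$$E\int\phi(\alpha_\infty,Y,\eta,\beta)\,dt\le E\int\phi_\kappa(\zeta)\,dt+C\epsilon^2/\kappa.$$

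Insert this in (20), use that $Eh$ is Lipschitz on bounded sets, and let $\epsilon\to0$ and then $K\to\infty$. We obtain $\sup_YD(Y)\ge V_\kappa$.

Finally, $g\ge-\chi$ gives $V_\kappa\ge(1-\kappa)V-\kappa E\chi$. Letting $\kappa\to0$ and using Theorem 1 proves (iii). $\square$
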